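# Polynomial-Time Matrix Completion at the Information-Theoretic Limit from $r+1$ Entries per Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact completion of an $n\times N$ matrix of rank $r$ when each column reveals $r+s$ uniformly random entries. Counting parameters shows that this is impossible unless $Ns\ge r(n-r)$. We give a polynomial-time algorithm that succeeds once $Ns\ge(1+o(1))\,r(n-r)$. It applies to Gaussian columns from a uniformly random subspace, provided $r/s$ and $n/r$ exceed a fixed polynomial in $\log n$ and the condition number. In particular, $r+1$ entries per column and $(1+o(1))\,rn$ columns suffice, and neither figure can be improved. Earlier guarantees for efficient exact completion need at least order $r\log n$ entries per column.

## 1 Introduction

Low-rank matrix completion (LRMC) is the problem of recovering a low-rank matrix from some of its entries. Equivalently, one learns a subspace from incomplete vectors and then fills them in. In recommendation systems and surveys there are many columns (users), and each supplies few entries. A column with at most $r$ observed entries is consistent with almost every $r$-dimensional subspace. Thus $r+1$ entries is the least that constrains the subspace, and such a column gives one equation in $r(n-r)$ unknowns. This work asks whether an efficient algorithm can operate at that limit.

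**Related Work.** Pimentel-Alarcón, Boston and Nowak [1] characterized the patterns with $r+1$ entries per column that leave finitely many completions of a generic matrix. They also showed that $O(\max(r,\log n))$ random entries per column give uniqueness when there are about $rn$ columns. Király, Theran and Tomioka [2] give a related algebraic theory. These are identifiability results, and they leave open whether the polynomial systems involved can be solved efficiently.

The efficient exact methods that we know of need at least order $r\log n$ entries per column. These include nuclear norm minimization [3, 4], non-convex descent [5], and the algorithm of [6] for random subspaces. Spectral methods work with far fewer entries per column [7, 8, 9], but their error decays only polynomially in $N$, so they do not give exact recovery. Non-rigorous calculations predict that message passing reaches the counting bound for random matrices [10], and second-order methods come close to it in experiments [11, 12]. We know of no earlier proof that an efficient method reaches it under random sampling.

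**Contributions.** We prove that, for wide random matrices, the counting bound is asymptotically the threshold for polynomial-time completion. The main difficulty is that an $(r+1)\times r$ submatrix of the basis is nearly singular, so least squares (LS) greatly amplifies any error in the subspace estimate. We handle this by freezing a soft projection orthogonal to a preliminary estimate and running a constrained Gauss–Newton iteration in the resulting norm. The main technical step, Lemma 4.1, shows that these projections are isotropic on average over the sampling pattern, for a fixed subspace.

**Paper organization.** Sec. 2 formulates the problem. Sec. 3 gives the algorithm and its guarantee, and derives the guarantee from three lemmas. Sec. 4 proves the isotropy result, and Sec. 5 concludes. Appendix A proves the three lemmas, and Appendix B states the known results that we use.

## 2 Notation and Problem Formulation

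### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $C,c$ for absolute constants that may change between uses. For $J\subseteq[n]$, $V_J$ consists of the rows of $V$ indexed by $J$, and $P_J$ is the diagonal projector onto $J$. For $V\in\mathbb R^{n\times r}$ and $\nu>0$, let
$$G_J(V,\nu)=(V_J^\top V_J+\nu I)^{-1},\qquad S_J(V,\nu)=\nu\,(V_JV_J^\top+\nu I)^{-1},$$
with $S_J$ padded by zeros to size $n\times n$. We omit $V$ when it is the true basis $U$. The projector onto $\mathrm{span}(U)^\perp$ is $\Pi$. The projector onto the vectors of $\mathrm{span}(U)^\perp$ supported on $J$ is $W_J$.

Let $\kappa$ be the condition number bound of Assumption 3.1, and put
$$\epsilon=1/\log n,\qquad L=\kappa\log n,\qquad B=\lceil L^{C_1}\rceil .$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $X\prec Y$ if $X\le L^CY$ w.o.p. The exponents hidden by $\prec$ do not depend on the absolute constant $C_1$. We choose $C_1$ last, so that each bound $X\prec Y$ below gives $X\le B^{1/10}Y$ w.o.p.

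Fix a partition of $[n]$ into blocks $I_1,\dots,I_B$ whose sizes differ by at most one. For $H$ with rows $H_i$, define
$$[\![H]\!]^2=\max_i\|H_i\|^2+\frac rn\sum_{b=1}^B\|H_{I_b}\|^2 .$$
Note that $\|H\|^2\le(n/r)[\![H]\!]^2$. Multiplying each block on the right by a matrix $R_b$ increases this norm by at most the factor $\max_b\|R_b\|$.

### 2.2 LRMC from $r+s$ entries per column

The matrix $X$ has columns $x_j=Ua_j$, $j\in[N]$, where $U\in\mathbb R^{n\times r}$ has rows $u_i^\top$. We observe $\Omega_j$ and $P_{\Omega_j}x_j$. The sets $\Omega_j$ are uniform subsets of $[n]$ of size $r+s$, with $s\ge1$, independent of each other and of $X$. Given $\delta\in(0,1)$, the goal is to output $\hat X$ with $\|\hat X-X\|_F\le\delta$ using $\mathrm{poly}(n,N,\log(1/\delta))$ real arithmetic operations.

### 2.3 The counting bound

The rank-$r$ matrices form a manifold of dimension $r(n+N-r)$, and we observe $N(r+s)$ numbers. If $Ns<r(n-r)$, the observation map therefore has a fiber of positive dimension through almost every point. Almost every $X$ then has infinitely many rank-$r$ completions [1, 2].

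## 3 LRMC at the Counting Bound

### 3.1 Proposed Algorithm

We take three small batches of $N_0=\lfloor\epsilon rn/(6s)\rfloor$ columns and a disjoint main batch $\mathcal M$ of $\lceil(1+\epsilon/2)rn/s\rceil$ columns. The small batches produce a preliminary basis $\hat U$. A spectral estimate is not quite accurate enough for this purpose, so we improve it by one cross-fitted regression. The main batch is then reused in every Gauss–Newton iteration. Gauss–Newton steps for LRMC were studied in [11]. Our analysis relies on the added weights and the added constraint.

For each column of a small batch we need independent masks $E,E'\subseteq\Omega_j$ that contain each index independently at prescribed rates. To get them, draw two such masks in $[n]$ and map their union into $\Omega_j$ by a uniformly random injection. This preserves their law because $\Omega_j$ is uniform. At the rates below the union has size at most $r$ w.o.p. We write $\mathrm{avg}$ for the average over a batch.

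**Algorithm 1.** Set $\lambda_1=r/B^2$, $\lambda=s/\sqrt B$ and $\gamma^2=r/B^{1/4}$.

1. *Spectral initialization.* On batches $h=1,2$, with both masks at rate $q_0=r/(3n)$, form $\hat\Sigma_h=\mathrm{avg}\,(P_Ex)(P_{E'}x)^\top/q_0^2$. Let $\tilde\Sigma$ be closest to $\hat\Sigma_1$ in spectral norm among positive semidefinite (PSD) matrices with diagonal entries at most $2\kappa r$. Let $Q$ hold its top $r$ eigenvectors. Define
$$\hat\Lambda=Q^\top\tilde\Sigma Q/n,\qquad \mathcal N(V)=\sqrt n\,V(Q^\top V)^{-1},\qquad \hat U_1=\mathcal N(\hat\Sigma_2Q/\sqrt n).$$

2. *Cross-fitted regression.* On batch 3, let $E$ have rate $q=(1-2/B)r/n$ and $E'$ have rate $q'=r/(Bn)$. For each column and each block $b$, put $J=E\setminus I_b$ and
$$\hat z=G_J(\hat U_1,\lambda_1)\hat U_1^\top P_Jx,\qquad \xi=x-\hat U_1\hat z,\qquad f=\hat\Lambda^{-1}\hat z .$$
Form $\hat Z_b=\mathrm{avg}\,P_{E\cap I_b}\xi f^\top/q$ and $\hat Z_b'=\mathrm{avg}\,P_{E'}\xi f^\top/q'$, which involve only observed entries. Set $\hat U=\mathcal N(V_2)$, where
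$$(V_2)_{I_b}=\big(\hat U_1+\hat Z_b-\hat U_1Q^\top\hat Z_b'/\sqrt n\big)_{I_b}.$$

3. *Frozen weights.* For $j\in\mathcal M$, let $\hat S_j=S_{\Omega_j}(\hat U,\lambda)$ and $\hat z_j=G_{\Omega_j}(\hat U,\lambda)\hat U^\top P_{\Omega_j}x_j$. For a tuple $d=(d_j)_{j\in\mathcal M}$ of vectors in $\mathbb R^r$, define the linear map
$$\mathcal A_d:\ H\mapsto(\hat S_j^{1/2}Hd_j)_{j\in\mathcal M}$$
on $\mathbb R^{n\times r}$ with the Frobenius norm. Define the convex set
$$\mathcal K=\{(V,y):\ Q^\top V=\sqrt n\,I,\ \ \|V-\hat U\|_F\le n,\ \ \|\mathcal A_{y-\hat z}\|\le\gamma\}.$$

4. *Constrained Gauss–Newton.* Start from $(V^0,y^0)=(\hat U,\hat z)$. For $C\log(nN/\delta)$ iterations, let $(V^{\tau+1},y^{\tau+1})$ minimize over $\mathcal K$ the function
$$\Big(\sum_{j\in\mathcal M}\big\|\hat S_j^{1/2}(V^\tau y_j+Vy_j^\tau-V^\tau y_j^\tau-x_j)\big\|^2\Big)^{1/2}.\tag{1}$$

5. *Completion.* With the last iterate $V$, output $\hat x_j=V(V_{\Omega_j})^\dagger(x_j)_{\Omega_j}$ for all $j\in[N]$.

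### 3.2 Assumptions and Main Result

**Assumption 3.1 (Random subspace, Gaussian columns).** The entries of $U$ are i.i.d. standard Gaussian. Also $a_j=\Lambda^{1/2}g_j$, where the $g_j$ are i.i.d. standard Gaussian vectors independent of $U$. The matrix $\Lambda$ is unknown, may depend on $U$, and satisfies $I\preceq\Lambda\preceq\kappa I$ for a known $\kappa$.

**Theorem 3.2.** There is an absolute constant $C_0$ with the following property. Let $n$ be large enough, and suppose that:

1. **Model:** Assumption 3.1 holds;
2. **Rank:** $s\,(\kappa\log n)^{C_0}\le r\le n/(\kappa\log n)^{C_0}$;
3. **Number of columns:** $Ns\ge(1+1/\log n)\,rn$.

Then, with probability at least $1-n^{-10}$, Algorithm 1 returns $\hat X$ with $\|\hat X-X\|_F\le\delta$ in $\mathrm{poly}(n,N,\log(1/\delta))$ operations. The event of success does not depend on $\delta$.

The proof is in Sec. 3.4. Choosing $s=\lceil(1+\epsilon)rn/N\rceil$ gives the following consequence.

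**Corollary 3.3.** Under Assumption 3.1, let $L^{C_0}\le r\le n/L^{C_0}$ and $N\ge4nL^{C_0}$. Then $X$ can be completed in polynomial time from $(1+o(1))\,r(n+N-r)$ entries, sampled uniformly within each column.

### 3.3 Discussion

Since $r=o(n)$, item 3 matches the counting bound up to a factor $1+o(1)$. For $s=1$, the algorithm uses the fewest possible entries per column and asymptotically the fewest possible columns.

Some lower bound on $r$ is necessary. If $s=1$ and $N\approx rn$, each row is observed about $r^2$ times on average, so some row is never observed when $r=o(\sqrt{\log n})$. We have not optimized $C_0$.

Incoherence alone cannot replace Assumption 3.1. Take the direct sum of a random subspace of dimension $3r/4$ on half of the coordinates and one of dimension $r/4$ on the other half. It is $O(1)$-incoherent. Yet a column with fewer than $1.4r$ random entries typically cannot be completed, even when the subspace is known.

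**Note:** Items 2 and 3 force $N/n$ to be at least polylogarithmic. The theorem does not cover square matrices.

### 3.4 Proof of Theorem 3.2

Take $C_0=5C_1$, so that $r/s\ge B^4$, $n/r\ge B^4$ and $N_0\ge n$. Define
$$T=\sqrt n\,(Q^\top U)^{-1},\qquad U_*=UT,\qquad z_j=T^{-1}a_j .$$
Then $x_j=U_*z_j$ and $Q^\top U_*=\sqrt n\,I$. We use three lemmas, which are proved in Appendix A.

**Lemma 3.4 (Initialization).** W.o.p., $\|\Pi Q\|\le1/2$ and the singular values of $T$ lie in $[1/2,2]$. Moreover $[\![U_*-\hat U]\!]^2\prec s/B$.

**Lemma 3.5 (The truth is feasible).** W.o.p., $\|(U_*-\hat U)_{\Omega_j}\|^2\le\lambda$ for all $j\in\mathcal M$, and $(U_*,z)\in\mathcal K$.

**Lemma 3.6 (Injectivity at the counting bound).** W.o.p., every $H\in\mathbb R^{n\times r}$ satisfies
$$\sum_{j\in\mathcal M}\|W_{\Omega_j}Hg_j\|^2\ge c\,\epsilon^2r\,\|\Pi H\|_F^2 .$$

**The soft projections dominate the exact ones.** Fix $j\in\mathcal M$, write $W=W_{\Omega_j}$, and work in the coordinates $\Omega_j$. There $\hat S_j^{-1}=I+\hat U_{\Omega_j}\hat U_{\Omega_j}^\top/\lambda$. Since $WU_*=0$, Lemma 3.5 gives
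$$\|W\hat S_j^{-1/2}\|^2\le1+\|W(\hat U-U_*)\|^2/\lambda\le2 .$$
Hence $\|Wv\|^2\le2\|\hat S_j^{1/2}v\|^2$ for every $v$.

If $Q^\top H=0$, then $\|\Pi Q\|\le 1/2$ implies $\|\Pi H\|_F\ge\|H\|_F/2$. Apply Lemma 3.6 to $HT^{-1}\Lambda^{1/2}$ and use $WU_*=0$ again. For every such $H$ and every tuple $d$, we get
$$\Big(\sum_j\|\hat S_j^{1/2}(Hz_j+U_*d_j)\|^2\Big)^{1/2}\ge\sigma\|H\|_F,\qquad \sigma=c\,\epsilon\sqrt r .\tag{2}$$
Our choice of $B$ ensures $\gamma\le\sigma/10$.

**Contraction.** For $(V,y)\in\mathcal K$, write $V=U_*+H$ and $y=z+d$, so that $Q^\top H=0$. Define $H^\tau,d^\tau$ in the same way. The vector in (1) equals
$$(Hz_j+U_*d_j)+Hd_j^\tau+H^\tau(d_j-d_j^\tau).\tag{3}$$
Each of $d^\tau$ and $d-d^\tau$ is a difference of two feasible tuples. Thus $\|\mathcal A_{d^\tau}\|\le2\gamma$ and $\|\mathcal A_{d-d^\tau}\|\le2\gamma$.

At the feasible point $(U_*,z)$, the objective (1) is therefore at most $2\gamma\|H^\tau\|_F$. Suppose we minimize it to additive error $\eta$. By (2) and (3),
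$$\sigma\|H^{\tau+1}\|_F\le4\gamma\|H^\tau\|_F+2\gamma\|H^{\tau+1}\|_F+\eta .$$
It follows that $\|H^{\tau+1}\|_F\le\frac12\|H^\tau\|_F+2\eta/\sigma$.

**Completion and running time.** By Fact B.3(4), with probability at least $1-n^{-11}$, all $j\in[N]$ satisfy $\sigma_{\min}(U_{\Omega_j})\ge(nN)^{-C}$ and $\|z_j\|\le(nN)^C$. For $V=U_*+H$ with $V_{\Omega_j}$ of full rank,
$$\hat x_j-x_j=Hz_j-V(V_{\Omega_j})^\dagger H_{\Omega_j}z_j .$$
So it suffices to reach $\|H\|_F\le\delta(nN)^{-C'}$. This takes $O(\log(nN/\delta))$ iterations with $\eta=\delta/\mathrm{poly}(nN)$.

We have $\|\hat S_j\|=1$, so $\max_j\|d_j\|\le\|\mathcal A_d\|\le(\sum_j\|d_j\|^2)^{1/2}$. Within its affine hull, $\mathcal K$ thus contains a unit ball around $(\hat U,\hat z)$ and lies in a ball of polynomial radius. A singular value computation provides a separation oracle. The ellipsoid method therefore solves (1) in $\mathrm{poly}(n,\log(1/\eta))$ operations. The convex program in Step 1 needs only additive accuracy $1$ and is solved in the same way. ∎

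## 4 Isotropy over Random Patterns

Here $U$ is fixed, and $\mathbb E_\Omega$ averages over a uniform set $\Omega$ of size $r+s$.

**Lemma 4.1.** W.o.p. over $U$:

(a) $(1-C\epsilon^2)\frac sn\Pi\preceq\mathbb E_\Omega W_\Omega\preceq(1+C\epsilon^2)\frac sn\Pi$;

(b) $\mathbb E_\Omega[S_\Omega(\lambda)\otimes G_\Omega(\lambda)]\preceq\frac CnI$.

The proof starts from $[n]$ and deletes uniformly random indices one at a time. Dereziński and Warmuth [13] used reverse deletion to derive exact identities for volume sampling. Uniform deletion behaves similarly here because the diagonals of $W_J$ and $S_J$ are nearly constant. In (b) we also move the ridge parameter as we delete, as in the method of characteristics in random matrix theory.

*Proof.* Let $|J|=m=r+t$, $S=S_J(\nu)$ and $G=G_J(\nu)$. For $i\in J$, the rank-one update formulas are
$$S_{J\setminus i}=S-\frac{Se_ie_i^\top S}{S_{ii}},\qquad G_{J\setminus i}=G+\frac{Gu_iu_i^\top G}{S_{ii}} .\tag{4}$$
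Letting $\nu\to0$ shows that the first formula also holds for $W_J$.

For fixed $J$, the law of $S$ is invariant under orthogonal conjugation of $\mathbb R^J$. So $S_{ii}$ has the law of $g^\top Sg/\|g\|^2$ for an independent standard Gaussian $g\in\mathbb R^J$. By Fact B.3(2), w.o.p., if $\operatorname{tr}S\ge\log^2n$ then
$$mS_{ii}=\operatorname{tr}S+O(\sqrt{\operatorname{tr}S}\,\log n)\quad\text{for all }i\in J.\tag{5}$$
The same holds for $W_J$, whose trace is $t$.

Suppose a property holds w.o.p. for each fixed $J$. By Markov's inequality, w.o.p. over $U$ it then holds for all but an $n^{-\omega(1)}$ fraction of the sets of each size. Since $W_J\preceq\Pi$, and $S\otimes G\preceq I/\lambda$ for $\nu\ge\lambda$, the exceptional sets contribute at most $n^{-\omega(1)}\Pi$ in (a) and $n^{-\omega(1)}I$ in (b). We omit these terms.

**Part (a).** Let $t_0=\max(s,\lceil\log^6n\rceil)$. For $t>t_0$, (4), (5) and $W_J^2=W_J$ give
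$$\frac1m\sum_{i\in J}W_{J\setminus i}=\Big(1-\frac1t\pm\frac{C\log n}{t^{3/2}}\Big)W_J ,$$
where $\pm$ denotes upper and lower bounds in the PSD order. Iterating from $W_{[n]}=\Pi$, a uniform set $J$ of size $r+t_0$ satisfies
$$\mathbb E\,W_J=(1\pm C\epsilon^2)\,\frac{t_0}{n-r}\,\Pi .\tag{6}$$
Since $r/n\le\epsilon^2$, this proves (a) when $t_0=s$.

Otherwise, fix $J$ of size $m=r+t_0$. The range of $W_J$ is a uniform subspace of $\mathbb R^J$, so we may represent it as the range of an $m\times t_0$ Gaussian matrix $\Gamma$. For $D\subset J$ of size $t_0-s$, let $R_D$ be the projector onto $\ker\Gamma_D$. The range of $W_{J\setminus D}$ is $\Gamma\ker\Gamma_D$, and hence
$$\Gamma R_D\Gamma^\top/\sigma_{\max}^2(\Gamma)\preceq W_{J\setminus D}\preceq\Gamma R_D\Gamma^\top/\sigma_{\min}^2(\Gamma).$$
By rotation invariance, $R_D$ has mean $(s/t_0)I$. Each entry of its average over $D$ is a bounded U-statistic of order at most $t_0$ in the rows of $\Gamma$. By Fact B.2(3) and $m\ge B^4$, every entry is w.o.p. within $\epsilon^2/t_0^2$ of its mean. Also $\sigma_{\max}(\Gamma)/\sigma_{\min}(\Gamma)\le1+\epsilon^2$ w.o.p. So the average of $W_{J\setminus D}$ over $D$ is $(1\pm C\epsilon^2)(s/t_0)W_J$. Together with (6), this proves (a).

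**Part (b).** Let $k=\sqrt{\lambda r}$, so that $sB\le k\le r$. For sets of size $r+t$ use the parameter
$$\nu_t=\lambda\,\frac{k+t}{k+s}.$$
Then $\nu_s=\lambda$, and $\nu_{t-1}=(1-\theta)\nu_t$ with $\theta=1/(k+t)$. Fix $t>s$ and $|J|=m=r+t$. Let $S,G$ be taken at $\nu=\nu_{t-1}$, which lies in $[k^2/r,\ k(k+t)/r]$.

We first estimate the diagonal of $S$. Fact B.3(3) gives $\operatorname{tr}\nu G\le Ck$, by its first bound if $t\le k$ and its second if $t>k$. Thus $t\le\operatorname{tr}S\le t+Ck$. Next, $u_i$ is independent of $G_{J\setminus i}$ and $\operatorname{tr}\nu G_{J\setminus i}\le Ck+1$. So Fact B.3(2) gives
$$S_{ii}=(1+u_i^\top G_{J\setminus i}u_i)^{-1}\ge(1+Ck/\nu)^{-1}\ge ck/r .$$
Hence $\operatorname{tr}S\ge c(k+t)$. By (5), w.o.p.,
$$\Big|\frac1{mS_{ii}}-\theta\Big|\le\zeta_t:=\frac{Ck}{(k+t)^2}+\frac{C\log n}{(k+t)^{3/2}} .$$

Take the tensor product of the two formulas in (4), drop the negative semidefinite cross term, and average over $i$. Since $\sum_{i\in J}Gu_iu_i^\top G=G-\nu G^2$,
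$$\frac1m\sum_{i\in J}S_{J\setminus i}\otimes G_{J\setminus i}\preceq S\otimes G-(\theta-\zeta_t)\,S^2\otimes G+(\theta+\zeta_t)\,S\otimes(G-\nu G^2).\tag{7}$$

The right side of (7) and $S_J(\nu_t)\otimes G_J(\nu_t)$ are diagonal in a common basis. Let $p\in(0,1]$ be an eigenvalue of $S$ and $\rho\in(0,1]$ an eigenvalue of $\nu G$. Passing from $\nu$ to $\nu_t$ divides the eigenvalue of $S$ by $1-\theta(1-p)$, and that of $G$ by $1+\rho\theta/(1-\theta)$. The ratio of corresponding eigenvalues of the two matrices is therefore at most
$$\big(1-\theta(1-p)\big)\Big(1+\frac{\rho\theta}{1-\theta}\Big)\big(1-\theta p+\theta(1-\rho)+2\zeta_t\big)\le\exp(2\zeta_t+2\theta^2).$$
The inequality uses $1+x\le e^x$, and the terms of first order in $\theta$ cancel.

Finally, $\sum_t(\zeta_t+(k+t)^{-2})\le C$. Iterating from $t=n-r$ down to $t=s+1$ gives
$$\mathbb E_\Omega[S_\Omega(\lambda)\otimes G_\Omega(\lambda)]\preceq C\,S_{[n]}(\nu_{n-r})\otimes G_{[n]}(\nu_{n-r})\preceq(C/n)I,$$
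where we used Fact B.3(1). ∎

## 5 Conclusions and Future Work

We showed that wide random low-rank matrices can be completed efficiently from asymptotically as few entries as identifiability requires, even with only $r+1$ entries per column. Questions that remain open include: (i) does the same hold for square matrices? (ii) can the restriction on the condition number be removed? (iii) can a union of subspaces be learned efficiently from $r+1$ entries per column?

## Appendix A: Proof of Key Lemmas for Theorem 3.2

We analyze each batch conditionally on $U$ and the earlier batches. By Markov's inequality, an event of overwhelming probability keeps overwhelming conditional probability, w.o.p. Given the good events of earlier steps, all variables below have polynomially bounded moments of every fixed order. So a $\prec$ bound may be used inside an expectation, or to truncate the summands in Fact B.2, at a cost of $n^{-\omega(1)}$.

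Fact B.2(2) gives the following for a fixed $H$. If $J$ is a uniform set of size at most $2r$, or a mask of rate at most $r/n$, then
$$\|H_J\|^2\prec\tfrac rn\|H\|^2+\max_i\|H_i\|^2\le[\![H]\!]^2 .\tag{8}$$

**Lemma A.1 (Masked averages).** Consider $N_0\ge n$ i.i.d. copies of $(\xi,f,E)$. Here $\xi\in\mathbb R^n$, $f\in\mathbb R^d$, and $E$ is a mask of rate $q$ independent of $(\xi,f)$, with $1\le qn\le d\le n$. Suppose
$$\|\xi\|_\infty\prec\alpha,\qquad\|\mathbb E\,\xi\xi^\top\|\prec\alpha^2/q,\qquad\|f\|^2\prec d,\qquad\|\mathbb E\,ff^\top\|\prec1 .$$
Then, for any fixed $F\in\mathbb R^{m\times n}$ with $m\le n$ and $\|F\|\le1$,
$$\big\|F\big(\mathrm{avg}\,P_E\xi f^\top/q-\mathbb E\,\xi f^\top\big)\big\|^2\prec\frac{\alpha^2(m+d)}{qN_0}.$$

*Proof.* Let $Y=FP_E\xi f^\top/q$. Since $|E|\prec qn$, we have $\|Y\|^2\prec\alpha^2nd/q$. Next,
$$\mathbb E\,P_E\xi\xi^\top P_E/q^2\preceq\mathbb E\,\xi\xi^\top+q^{-1}\mathrm{diag}(\mathbb E\,\xi\xi^\top),\tag{9}$$
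so $\|\mathbb E\,YY^\top\|\prec d\alpha^2/q$. Averaging over $E$ alone,
$$\mathbb E_E\|FP_E\xi\|^2/q^2\le\|\xi\|^2+m\|\xi\|_\infty^2/q\prec\alpha^2(d+m)/q ,$$
so $\|\mathbb E\,Y^\top Y\|\prec\alpha^2(d+m)/q$. Now apply Fact B.2(1) and use $N_0\ge n$. ∎

**Lemma A.2 (Ridge LS).** Let $T$ have singular values in $[1/2,2]$, and let $\|(U_*-V)_J\|^2\le\nu$. For $x=U_*z$, put $\hat z=G_J(V,\nu)V^\top P_Jx$. Then $z-\hat z=Kz$ for a matrix $K$ that does not depend on $z$, and
$$\|K\|\le2,\qquad TKK^\top T^\top\preceq24\,\nu G_J(\nu),\qquad S_J(V,\nu)\preceq12\,S_J(\nu).$$

*Proof.* Let $\Delta=U_*-V$ and $\hat G=G_J(V,\nu)$. Then $K=\nu\hat G-\hat GV_J^\top\Delta_J$, so
$$KK^\top\preceq2\nu^2\hat G^2+2\nu\hat GV_J^\top V_J\hat G=2\nu\hat G .$$
The bound on $\Delta_J$ gives $(U_*)_J^\top(U_*)_J+\nu I\preceq3(V_J^\top V_J+\nu I)$, and likewise for the products in the other order. Invert these inequalities and substitute $U_*=UT$, which costs a further factor of $4$. ∎

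**Proof of Lemma 3.4.**

*Batch 1.* Let $\Sigma=U\Lambda U^\top$. Apply Lemma A.1 with $\xi=x$, $f=P_{E'}x/(q_0\sqrt n)$, $\alpha^2=r$, $d=n$ and $F=I$. Its hypotheses follow from Fact B.3(1) and (9). We get $\|\hat\Sigma_1-\Sigma\|^2\prec n^3/N_0\prec n^2s/r$. Since $\Sigma$ is feasible in Step 1, $\|\tilde\Sigma-\Sigma\|\le n/B$ w.o.p.

The nonzero eigenvalues of $\Sigma$ are at least $0.8n$. The Davis–Kahan theorem gives $\|\Pi Q\|\le1/2$, and the bounds on $T$ follow. Also $QQ^\top\preceq2\tilde\Sigma/n$, so the rows of $Q$ have squared norm at most $4\kappa r/n$. For a column of a later batch, $z$ has covariance $\Lambda_*=Q^\top\Sigma Q/n$. We have $\|\hat\Lambda-\Lambda_*\|\le1/B$ and $\hat\Lambda\succeq I/2$.

*Normalization.* For any $r\times r$ matrix $R$,
$$\mathcal N(V)-U_*=(I-U_*Q^\top/\sqrt n)\,(V-U_*R)\,(Q^\top V/\sqrt n)^{-1}.$$
Suppose $\|R^{-1}\|\prec1$ and $[\![V-U_*R]\!]^2\prec s$. Then $\|Q^\top V/\sqrt n-R\|^2\prec s/r$. Using $[\![U_*]\!]^2\le Cr$, we get
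$$[\![\mathcal N(V)-U_*]\!]\prec[\![V-U_*R]\!].\tag{10}$$

*Batch 2.* Now take $\xi=x$, $f=Q^\top P_{E'}x/(q_0\sqrt n)$ and $d=r$. By (8), $\|Q_{E'}\|^2\prec r/n$, so $\|f\|^2\prec r$. Here $\mathbb E\,\xi f^\top=U_*\Lambda_*$. Apply Lemma A.1 with $F$ selecting each row and each block in turn. This gives
$$[\![\hat\Sigma_2Q/\sqrt n-U_*\Lambda_*]\!]^2\prec rn/N_0\prec s .$$
By (10), $\Delta=U_*-\hat U_1$ satisfies $[\![\Delta]\!]^2\prec s$.

*Batch 3.* Fix $b$, and put $J=E\setminus I_b$ and $M_J=\lambda_1G_J(\lambda_1)$. W.o.p. $|J|\ge m_0:=\lceil r-4r/B\rceil$, and $\|\Delta_J\|^2\le\lambda_1$ by (8). So Lemma A.2 applies, and $\operatorname{tr}M_J\le Cr/B$ by Fact B.3(3). We claim that
$$\max_iu_i^\top M_Ju_i\prec r/B,\qquad\|\mathbb E_JM_J\|\prec1/B .\tag{11}$$
For $i\notin J$ the first bound is Fact B.3(2). For $i\in J$ we have $u_i^\top M_Ju_i\le\lambda_1$.

For the second bound, note that $M_J$ decreases as $J$ grows. So we may replace $J$ by a uniform subset of $[n]\setminus I_b$ of size $m_0$. Draw $B$ disjoint such subsets $J_1,\dots,J_B$ at random. Over the randomness of $U$, the matrices $M_{J_h}$ are independent and lie between $0$ and $I$. By rotation invariance and the trace bound, each has mean at most $(C/B)I$. Fact B.2(2) gives $\|\sum_hM_{J_h}\|\prec1$. Averaging over the choice of subsets proves (11).

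We have $\xi=UTKz+\Delta(I-K)z$ and $f=\hat\Lambda^{-1}(I-K)z$, and both are Gaussian given $J$. Lemma A.2 and (11) give
$$\|\xi\|_\infty^2\prec r/B,\qquad\|\mathbb E\,\xi\xi^\top\|\prec n/B,\qquad\|\mathbb E\,K\|^2\le\|\mathbb E\,KK^\top\|\prec1/B .$$
Also $\|f\|^2\prec r$ and $\|\mathbb E\,ff^\top\|\prec1$. The masks $E\cap I_b$ and $E'$ are independent of $(\xi,f)$. So Lemma A.1 applies, with $\alpha^2=r/B$ and $d=r$, to the rows $I_b$ of $\hat Z_b$ and to $\hat Z_b'$.

Let $Z_b=\mathbb E\,\xi f^\top$. Since $Q^\top\xi/\sqrt n=z-\hat z$, we have $(I-\hat U_1Q^\top/\sqrt n)\xi=\Delta z$. Therefore
$$(V_2-U_*)_{I_b}=-\Delta_{I_b}R_b+(\hat Z_b-Z_b)_{I_b}-(\hat U_1)_{I_b}\,Q^\top(\hat Z_b'-Z_b)/\sqrt n ,$$
where $R_b=I-\Lambda_*(I-\mathbb E\,K)^\top\hat\Lambda^{-1}$. Stack these blocks over $b$ and bound the three terms in $[\![\cdot]\!]^2$.

- The first is $\prec s/B$, because $\|R_b\|^2\prec1/B$.
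- The second is $\prec rn/(BN_0)\prec s/B$, by Lemma A.1 applied to rows and blocks.
- For the third, Lemma A.1 with $F=Q^\top$ gives $\|Q^\top(\hat Z_b'-Z_b)\|^2/n\prec r/N_0\prec s/n$. Since $[\![\hat U_1]\!]^2\prec r$, this term is $\prec sr/n\le s/B$.

Applying (10) with $R=I$ finishes the proof. ∎

**Proof of Lemma 3.5.** The first claim follows from Lemma 3.4 and (8). Lemma 3.4 also gives $\|U_*-\hat U\|_F\le n$. It remains to bound
$$\|\mathcal A_{z-\hat z}\|^2=\Big\|\sum_{j\in\mathcal M}\hat S_j\otimes(K_jz_j)(K_jz_j)^\top\Big\|,$$
where $K_j$ comes from Lemma A.2. The summands are independent and PSD. By Lemma A.2 and Fact B.3, each has norm $\|K_jz_j\|^2\prec\sqrt{\lambda r}$. By Lemmas A.2 and 4.1(b), each has a mean of norm
$$\prec\lambda\,\|\mathbb E_\Omega[S_\Omega(\lambda)\otimes G_\Omega(\lambda)]\|\le C\lambda/n .$$
Fact B.2(2) now gives
$$\|\mathcal A_{z-\hat z}\|^2\prec|\mathcal M|\lambda/n+\sqrt{\lambda r}\le Cr/\sqrt B .$$
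Hence $\|\mathcal A_{z-\hat z}\|\le\gamma$ w.o.p. ∎

**Proof of Lemma 3.6.** By Lemma 4.1(a) and Fact B.2(2), w.o.p.
$$(1+\epsilon/3)\,r\,\Pi\preceq\sum_{j\in\mathcal M}W_{\Omega_j}\preceq3r\,\Pi .$$
Condition on $U$ and the patterns. Let $w_j\in\mathbb R^{n\times s}$ be an orthonormal basis of the range of $W_{\Omega_j}$. On the space $\{H:\Pi H=H\}$, consider the map $\mathcal X:H\mapsto(w_j^\top Hg_j)_{j\in\mathcal M}$. It suffices to bound $\mathcal X$ from below.

Write $\mathcal X=\sum_{j,h}g_{jh}A_{jh}$, where $A_{jh}H$ has $j$-th component $w_j^\top He_h$ and all other components zero. Then
$$(1+\epsilon/3)\,rI\preceq\sum A_{jh}^\top A_{jh}\preceq3rI,\qquad\sum A_{jh}A_{jh}^\top=rI .$$
The $A_{jh}$ are orthogonal in the trace inner product, and $\|A_{jh}\|_F^2=s$.

We first bound the free model from below; a bound of this type appears in [15]. Realize the free semicircular variables as $l_{jh}+l_{jh}^*$, where the creation operators satisfy $l_\alpha^*l_\beta=\delta_{\alpha\beta}$. Let $Y=\sum A_{jh}\otimes l_{jh}$ and $Y'=\sum A_{jh}\otimes l_{jh}^*$. Then $Y^*Y\succeq(1+\epsilon/3)r$ and $\|Y'\|^2=r$. So $\mathcal X_{\rm free}=Y+Y'$ satisfies $\mathcal X_{\rm free}^*\mathcal X_{\rm free}\succeq\beta^2$, with $\beta=\epsilon\sqrt r/7$.

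Now consider the symmetric matrix
$$\mathcal Y=\begin{pmatrix}0&\mathcal X^\top\\ \mathcal X&-\beta I\end{pmatrix}.$$
For $|\mu|\le\beta/2$, the Schur complement of the lower block in $\mathcal Y_{\rm free}-\mu$ is
$$-\mu+\mathcal X_{\rm free}^*\mathcal X_{\rm free}/(\beta+\mu)\succeq\beta/6 .$$
So the spectrum of $\mathcal Y_{\rm free}$ avoids $[-\beta/2,\beta/2]$.

Apply Theorem B.1 with $\sigma^2\le3r$, $v^2=2s$ and $t=\log n$. Its error term is at most $C(sr)^{1/4}\log n\le\beta/4$. Thus, w.o.p., every eigenvalue of $\mathcal Y$ has modulus at least $\beta/4$. Hence $\|\mathcal XH\|=\|\mathcal Y(H,0)\|\ge(\beta/4)\|H\|_F$. ∎

## Appendix B: Preliminaries

**Theorem B.1 (Bandeira, Boedihardjo and van Handel [14]).** Let $Y=A_0+\sum_ig_iA_i$, with symmetric $d\times d$ matrices $A_i$ and i.i.d. standard Gaussian $g_i$. Let $Y_{\rm free}=A_0\otimes1+\sum_iA_i\otimes\omega_i$, with free standard semicircular $\omega_i$. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-e^{-t^2}$, every eigenvalue of $Y$ is within $C(\sqrt{v\sigma}\,(\log d)^{3/4}+vt)$ of the spectrum of $Y_{\rm free}$.

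In [14] the last term is $\sigma_*t$ for a parameter $\sigma_*\le v$.

**Fact B.2 (Concentration [16, 17]).** Below, matrix dimensions are polynomial in $n$.

1. For independent matrices with $\|Y_j\|\le R$,
$$\Big\|\sum(Y_j-\mathbb EY_j)\Big\|^2\prec\Big\|\sum\mathbb E\,Y_jY_j^\top\Big\|+\Big\|\sum\mathbb E\,Y_j^\top Y_j\Big\|+R^2 .$$
2. For PSD matrices of norm at most $R$, independent or sampled without replacement, $\|\sum Y_j\|\prec\|\mathbb E\sum Y_j\|+R$. If the mean of the sum has eigenvalues in $[\mu_-,\mu_+]$ and $0<\eta<1$, then the sum has eigenvalues in $[(1-\eta)\mu_-,(1+\eta)\mu_+]$ except with probability $\mathrm{poly}(n)\,e^{-\eta^2\mu_-/(3R)}$.
3. A U-statistic of order $h$ in $m$ i.i.d. variables, with kernel in $[-1,1]$, deviates from its mean by $\eta$ with probability at most $2\exp(-\lfloor m/h\rfloor\eta^2/2)$.

**Fact B.3 (Gaussian matrices).** Under the conditions of Theorem 3.2:

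1. W.o.p., the singular values of $U$ lie in $[0.9\sqrt n,1.1\sqrt n]$, $\max_i\|u_i\|^2\le2r$, and $[\![U]\!]^2\le Cr$.
2. For $0\preceq M\preceq I$ and an independent standard Gaussian $g$, w.o.p. $|g^\top Mg-\operatorname{tr}M|\le C(\sqrt{\operatorname{tr}M}\,\log n+\log^2n)$.
3. For fixed $J$ of size $m=r+t$, w.o.p. $\operatorname{tr}\nu G_J(\nu)\le C(\log^2n+\sqrt{\nu r}+\max(-t,0))$. If $t\ge1$, also $\operatorname{tr}\nu G_J(\nu)\le C(\log^2n+\nu r/t)$.
4. An $r\times r$ Gaussian matrix has $\sigma_{\min}\le\eta$ with probability at most $r^{3/2}\eta$.

Items 1, 2 and 4 are standard. For item 3, first let $t\ge0$. The $j$-th smallest singular value of $U_J$ is at least the smallest singular value of its first $r-j+1$ columns. By [18, Proposition 10.4], an $m\times r'$ Gaussian matrix with $m-r'\ge4$ has $\sigma_{\min}\le(m-r'+1)/(e^2\sqrt m)$ with probability at most $e^{-(m-r'+1)}$. So, w.o.p.,
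$$\operatorname{tr}\nu G_J(\nu)\le C\log^2n+\sum_{j=1}^r\min\Big(1,\frac{C\nu m}{(t+j)^2}\Big).$$
The second bound follows from $\sum_{j=1}^r(t+j)^{-2}\le r/(tm)$. The first follows from the case $t=0$, since adding a row lowers the trace and removing one raises it by at most $1$.
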